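# Minimax Sparse Multivariate Regression without Eigenvalue Conditions, for Gaussian Errors with an Unknown Local Whitening Structure

Claude

*Autonomous unpublished manuscript*

**Summary.** We study linear regression with $p$ responses, $q<n$ covariates, $s$ non-zero rows of coefficients, and Gaussian errors of unknown covariance. Error is measured in the prediction norm weighted by the true precision matrix. We propose a convex program that examines sets of at most $k$ responses, has an explicit threshold, and never estimates the precision matrix. Once $n-q$ exceeds a multiple of $k\log p$, its error is $O\{k^2\tau_k s(q+\log p)/n\}$ with high probability. The *load* $\tau_k$ measures how evenly the precision matrix is dominated by contrasts of $k$ responses. Whatever the condition number, it is bounded, for a fixed $k$, under autoregressions of bounded order with unknown ordering, fractional Gaussian noise with Hurst index at least $1/2$, and models with boundedly many incoherent latent factors. For fixed $k$ the program has polynomial size, and the rate is minimax, including the factor $\tau_k$, when $p/s$ exceeds $(\tau_kn)^4$ and a fixed power of $p$. A greedy companion recovers the support under a margin condition of best-subset type. For graphical errors of bounded degree with many repeated components, we show that treewidth determines the sample size needed, up to polynomial and logarithmic factors.

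**Keywords.** Correlated responses; Factor width; Minimax rate; Oracle inequality; Treewidth; Tuning-free estimation.

## 1 Introduction

An epigenetic study may record a few covariates and a great many strongly correlated outcomes on each of a few hundred subjects. Zhang et al. (2017) analyzed such DNA methylation data by a square-root LASSO weighted with an estimated precision matrix. They sought a method that selects few coefficients, profits from the correlation, and needs no cross-validation. Their error bound is proved for the true precision matrix, and it deteriorates with a compatibility factor. Two difficulties therefore remain, and both are worst when the correlation is strong.

The first is that the precision matrix is unknown. Rothman et al. (2010), Sofer et al. (2014) and Tan et al. (2018) estimate it by penalization, and the available theory needs it to be sparse and well conditioned. Misra et al. (2020) and Kelner et al. (2020) learn its graph without a condition number, assuming that the non-zero partial correlations are not small. For sparse means, Johnstone and Silverman (1997) threshold each coordinate separately, and Kotekal and Gao (2023) find the minimax Euclidean rate under equicorrelation.

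The second difficulty is that whitening produces an ill-conditioned design. Zhang, Wainwright and Jordan (2017) showed that convex penalties acting on each coefficient separately can miss the optimal prediction rate, even on a design made of $2\times2$ blocks. Best-subset selection attains the rate, but it requires the covariance and is intractable in general.

We remove both difficulties for a broad class of errors, by means of a convex penalty that treats all possible local dependence structures at once. For fixed $k$, the estimator needs $O(\log p)$ residual degrees of freedom, however large $s$ is. To our knowledge, no earlier polynomial-time estimator attains the known-covariance rate uniformly, even over second-order autoregressions with unknown coefficients and ordering. We also show that sparsity of the precision matrix cannot replace our assumption.

Section 2 describes the procedures, and Section 3 gives their guarantees. Section 4 applies these to standard error models. Section 5 contains the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

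## 2 Model and Estimation

Let
$$Y_i=BX_i+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$
where $B\in\mathbb R^{p\times q}$, $p\ge3$, and the $\epsilon_i$ are independent $N_p(0,\Sigma)$. The matrix $\Sigma$ is positive definite and unknown, and $\Omega=\Sigma^{-1}$. The covariates are fixed, and we assume only that $G=\sum_iX_iX_i'$ is nonsingular. Write $\mathcal S$ for the set of non-zero rows of $B$. For $W\succeq0$ and $C\in\mathbb R^{p\times q}$, put
$$\ell_W(C)=\frac1n\sum_{i=1}^n(CX_i)'W(CX_i)=\frac1n\operatorname{tr}(WCGC'). \tag{2.2}$$
Our main loss is $\ell_\Omega(\hat B-B)$, the prediction error in the whitened model.

Let $\tilde B$ be the least squares estimator, and let $\hat\Sigma$ be the residual covariance matrix with divisor $\nu=n-q$. Fix an integer $k\ge1$, and let $\mathcal A$ consist of all non-empty sets of at most $k$ responses. For $A\in\mathcal A$, define
$$\|C\|_A=\|\hat\Sigma_{AA}^{-1/2}C_AG^{1/2}\|_F, \tag{2.3}$$
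where $C_A$ contains the rows indexed by $A$. Thus $\|\tilde B\|_A^2$ is the Lawley–Hotelling statistic for those responses.

Call $c\in[0,\infty)^p$ a *cover* of $C$ if $\|C\|_A\le\sum_{j\in A}c_j$ for every $A\in\mathcal A$. The penalty is the norm
$$\Phi(C)=\min\Big\{\sum_{j=1}^pc_j:\ c\text{ is a cover of }C\Big\}, \tag{2.4}$$
and the estimator is
$$\hat B\in\arg\min\big\{\Phi(C):\ \|\tilde B-C\|_A\le\lambda\ \text{ for all }A\in\mathcal A\big\}. \tag{2.5}$$
This is a second-order cone program in $(C,c)$ with at most $2p^k$ cone constraints. Its constrained form follows the Dantzig selector (Candès and Tao 2007). For $k=2$, a cover is analogous to the pointwise gradient that Hajłasz (1996) used to define Sobolev spaces on metric spaces.

The matrix $\hat B$ need not be exactly sparse, so selection is done separately.

**Step 0.** Call $A\in\mathcal A$ *significant* if $\|\tilde B\|_A>\lambda$.

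**Step 1.** Greedily choose a maximal family of disjoint significant sets. Their union $T$ meets every significant set.

**Step 2.** Visit the elements of $T$ in turn, and delete an element if the remaining set still meets every significant set. Output the final set $\hat{\mathcal S}$.

Step 1 is the classical approximation for hitting sets. Covers of violated pairwise constraints are also used to remove outliers from Lipschitz functions (Kyng et al. 2015).

## 3 Theoretical results

The first lemma supplies a threshold that is free of $B$, $\Sigma$ and the design.

**Lemma 1.** *For $0<\alpha<1$, let*
$$L=k\log p+\log(3/\alpha),\qquad \lambda=2\big(\sqrt{kq}+\sqrt{2L}\big).$$
*If $n-q\ge24L$, then the event*
$$\mathcal E=\Big\{\tfrac14\Sigma_{AA}\preceq\hat\Sigma_{AA}\preceq\tfrac94\Sigma_{AA}\ \text{ and }\ \|\tilde B-B\|_A\le\lambda\ \text{ for all }A\in\mathcal A\Big\}$$
*has probability at least $1-\alpha$.*

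We use this $\lambda$ and assume $n-q\ge24L$ throughout the section. The next lemma takes the place of the usual cone condition.

**Lemma 2.** *On $\mathcal E$, we have $\|\hat B-B\|_A\le2\lambda$ for all $A\in\mathcal A$. Moreover, for every $s$ and every $\bar B$ with at most $s$ non-zero rows,*
$$\Phi(\hat B-B)\le2(k+1)\lambda s+2\Phi(B-\bar B).$$

A *$k$-frame* for $W\succeq0$ is a finite family $\mathcal V\subset\mathbb R^p$ of vectors, each with at most $k$ non-zero entries, such that $W\preceq\sum_{v\in\mathcal V}vv'$. Every $W$ has one. Define the *load*
$$\tau_k(W;\Sigma)=\inf_{\mathcal V}\ \max_{1\le j\le p}\ \sum_{v\in\mathcal V:\,v_j\ne0}v'\Sigma v,\qquad \tau_k(\Sigma)=\tau_k(\Omega;\Sigma). \tag{3.1}$$
The load $\tau_k(\Sigma)$ is non-increasing in $k$, and is unchanged when responses are rescaled or permuted. Frames appear only in the analysis.

**Theorem 1.** *On $\mathcal E$, simultaneously for all $W\succeq0$, all $s$, and all $\bar B$ with at most $s$ non-zero rows,*
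$$\ell_W(\hat B-B)\le\frac{9\,\tau_k(W;\Sigma)}{n}\big\{(k+1)\lambda^2s+\lambda\Phi(B-\bar B)\big\}. \tag{3.2}$$
*In particular, if $|\mathcal S|\le s$, then with probability at least $1-\alpha$,*
$$\ell_\Omega(\hat B-B)\le72(k+1)\,\tau_k(\Sigma)\,\frac{s(kq+2L)}{n}. \tag{3.3}$$

**Remark 1.** No eigenvalue of $G$ or $\Sigma$ enters (3.3). The coefficients may be arbitrarily large, and $s$ is unknown and may exceed $n$. On $\mathcal E$, the approximation term $\Phi(B-\bar B)$ is at most twice its population version, in which $\Sigma$ replaces $\hat\Sigma$.

**Remark 2.** The matrix $W=\operatorname{diag}(\Sigma)^{-1}$ has load at most one. For fixed $k$, the same estimator therefore has standardized marginal error $O\{s(q+\log p)/n\}$ for every $\Sigma$, whether or not $\tau_k(\Sigma)$ is small.

For selection, let $s=|\mathcal S|\ge1$. With $T$ ranging over sets of at most $ks$ responses that do not contain $\mathcal S$, define
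$$\gamma=\min_T\ \min_{C:\,C_{T^c}=0}\frac{\ell_\Omega(B-C)}{|\mathcal S\setminus T|},\qquad \tau_k^*=\max_T\tau_k(\Sigma_{T^cT^c}).$$

**Theorem 2.** *On $\mathcal E$, we have $|\hat{\mathcal S}|\le ks$. If $\gamma>9\tau_k^*\lambda^2/n$, then $\hat{\mathcal S}=\mathcal S$ on $\mathcal E$.*

**Remark 3.** For fixed $k$, $q$ and $\alpha$, and bounded $\tau_k^*$, the condition asks that $\gamma$ exceed a multiple of $\log p/n$. This is the margin condition for best-subset selection with *known* covariance (Shen et al. 2012; Guo et al. 2020), except that competing models have size $ks$ instead of $s$.

## 4 Application to standard error models

A matrix that is exactly a sum of terms $vv'$ with $k$-sparse $v$ is said to have *factor width* at most $k$ (Boman et al. 2005). If $\Omega$ has this form, then $\sum_vv'\Sigma v=p$. The inner sum in (3.1) thus averages at most $k$ over the responses, whatever the conditioning. This trace identity underlies Foster's (1949) theorem on electrical networks. The following proposition controls the maximum.

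**Proposition 1.**

*(a) If $\Omega=\Gamma'\Gamma$, where $\Gamma$ has at most $k$ non-zero entries in each row and at most $D$ in each column, then $\tau_k(\Sigma)\le D$.*

*(b) If $\Omega$ has factor width at most $k$, and $\Sigma$ is invariant under a transitive permutation group, then $\tau_k(\Sigma)\le k$.*

*(c) If the inverse correlation matrix has non-positive off-diagonal entries and non-negative row sums, then $\tau_2(\Sigma_{VV})\le2$ for every non-empty $V$.*

*(d) If $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$, then $\tau_k(\Sigma)\le\kappa\tau_k(\Sigma_0)$.*

*(e) For fractional Gaussian noise with Hurst index $H\in[1/2,1)$, we have $\tau_2(\Sigma_{VV})\le28$ for every non-empty $V$.*

*(f) Let $\Sigma=(\Gamma'\Gamma)^{-1}+FF'$, where $\Gamma$ is square and as in (a), and $F\in\mathbb R^{p\times r}$. Put $U=\Gamma F$, and let $h$ be the largest diagonal entry of $U(I+U'U)^{-1}U'$. Then*
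$$\tau_{k(r+1)}(\Sigma)\le D(1+ph).$$
*If $\Gamma$ is diagonal and $|V^c|h\le1/2$, then also $\tau_{r+1}(\Sigma_{VV})\le1+2ph$.*

**Autoregressions and structural equations.** Part (a) gives $\tau_k\le k$ for an autoregression of order $k-1$. Its coefficients and innovation variances may vary arbitrarily with position, and the ordering of the responses may be unknown. The same part covers linear structural equation models with bounded in-degree and out-degree. We claim no general bound on $\tau_k^*$ for these models.

**The two simulation designs of Zhang et al. (2017).** AR(1) errors with any $\rho\in[0,1)$ satisfy (c), as do equicorrelated errors with any such $\rho$. Fractional Gaussian noise, whose precision matrix is dense, is covered by (e). Theorems 1 and 2 apply with $k=2$ and absolute constants, even as $\rho\to1$ or $H\to1$.

**Batch effects.** The diagonal entries in (f) sum to at most $r$. If they satisfy the incoherence condition $h\le\mu r/p$, the load is at most $D(1+\mu r)$. The factors may have any strengths, and they are never estimated.

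## 5 Lower bounds

With $\Sigma=I$ known, the minimax rate is $s\{q+\log(ep/s)\}/n$ (Lounici et al. 2011). The next result shows that the additional factor in (3.3) is unavoidable when $\Sigma$ is unknown.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $p$ be sufficiently large, $\tau\ge3$, $n\ge\log p$, and $p_0=\lfloor p/s\rfloor\ge(\tau n)^4$. For every design and every estimator $\check B$, there are $B$ with at most $s$ non-zero rows and $\Sigma$ with $\tau_1(\Sigma)\le\tau$ such that*
$$P\Big\{\ell_\Omega(\check B-B)\ge c\,\tau\,\frac{s(q+\log p_0)}{n}\Big\}\ge\frac12.$$

**Remark 4.** Fix $k$, $\alpha<1/2$ and $\varepsilon>0$. Under the conditions of Theorems 1 and 3, with $s\le p^{1-\varepsilon}$, the minimax rate over $\{\Sigma:\tau_k(\Sigma)\le\tau\}$ is therefore $\tau s(q+\log p)/n$. The estimator (2.5) attains it without knowing $s$ or $\tau$.

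The customary assumption is instead that the graph of non-zero entries of $\Omega$ has small degree. We say that a symmetric matrix is *supported on* a graph if all its non-zero off-diagonal entries lie on edges.

**Theorem 4.** *Let $\mathcal H$ be a graph with $N$ vertices, maximum degree $d$ and treewidth $w\ge1$. Let $p=MN$, and consider precision matrices supported on $M$ disjoint copies of $\mathcal H$.*

*(i) With $b=24wd$, each of them satisfies $\tau_{2b}(\Sigma)\le2db^2$.*

*(ii) There are absolute constants $c,K>0$ with the following property. If $q=1$ and $w\ge Kn^{20}$, then for every estimator $\check B$, even one that knows the graph, there are such a precision matrix and a $B$ with at most $N$ non-zero rows for which*
$$P\{\ell_\Omega(\check B-B)\ge cM/n\}\ge1/3.$$

**Remark 5.** Take $q=1$, a sequence of graphs of bounded degree, and $M=N^2$. The lower bound in (ii) is then of order $p^{2/3}/n$, although $s\le p^{1/3}$. Hence an error of $s(\log p)^{O(1)}/n$ is attainable for all $s$, with probability $0.9$ and $n=(\log p)^{O(1)}$ subjects, **if and only if** $w=(\log p)^{O(1)}$. In particular, it is not attainable on square lattices, whose degree is four.

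## 6 Concluding remarks

For Gaussian errors of bounded load, one convex program attains the known-covariance prediction rate from logarithmically many residual degrees of freedom. It needs no graph recovery, eigenvalue condition or cross-validation. The lower bounds show that neither the load nor the structural restriction can simply be dropped.

Several questions remain. First, $p^k$ constraints are too many for genome-wide data, so a practical version would have to screen the family $\mathcal A$. We have not optimized the constants or run numerical studies. Second, Gaussianity enters the upper bounds only through Lemma 1, and a robust version of that lemma would be useful. Third, we do not treat $q\ge n$. Fourth, the exponents in Theorem 4 are unlikely to be sharp.

## Appendix

**Proof of Lemma 1.** Fix $A\in\mathcal A$. The matrix $\nu\Sigma_{AA}^{-1/2}\hat\Sigma_{AA}\Sigma_{AA}^{-1/2}$ is distributed as the Gram matrix of a $\nu\times|A|$ standard Gaussian matrix. Except with probability $2e^{-L}$, the singular values of the latter lie within $\sqrt k+\sqrt{2L}$ of $\sqrt\nu$ (Davidson and Szarek 2001). Since $k\le L$ and $\nu\ge24L$, this deviation is at most $\sqrt\nu/2$, which gives the two matrix inequalities.

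The entries of $\Sigma_{AA}^{-1/2}(\tilde B-B)_AG^{1/2}$ are independent standard normals. Its Frobenius norm thus exceeds $\sqrt{kq}+\sqrt{2L}$ with probability at most $e^{-L}$. Outside these two events, $\hat\Sigma_{AA}^{-1}\preceq4\Sigma_{AA}^{-1}$ gives $\|\tilde B-B\|_A\le\lambda$. Finally, $|\mathcal A|\le p^k$ and $3p^ke^{-L}=\alpha$. $\square$

**Proof of Lemma 2.** Both $B$ and $\hat B$ are feasible in (2.5). This proves the first assertion and shows that $\Phi(\hat B)\le\Phi(B)$.

Let $S$ be the set of non-zero rows of $\bar B$. Let $g$ be the sum of an optimal cover of $\hat B$ and an optimal cover of $B-\bar B$. Then
$$\sum_jg_j=\Phi(\hat B)+\Phi(B-\bar B)\le\Phi(\bar B)+2\Phi(B-\bar B). \tag{A.1}$$
We turn $g$ into a cover of $\bar B$ by setting
$$\bar c_j=g_j+2k\lambda\quad(j\in S),\qquad \bar c_j=(g_j-2\lambda)_+\quad(j\notin S).$$
If $A$ misses $S$, then $\|\bar B\|_A=0$. If $A$ meets $S$, it has at most $k-1$ elements outside $S$, so
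$$\sum_{j\in A}\bar c_j\ge\sum_{j\in A}g_j+2\lambda\ge\|\hat B\|_A+\|B-\bar B\|_A+\|\hat B-B\|_A\ge\|\bar B\|_A.$$
Hence
$$\Phi(\bar B)\le\sum_jg_j+2k\lambda s-\sum_{j\notin S}\min(g_j,2\lambda).$$
Together with (A.1), this yields
$$\sum_{j\notin S}\min(g_j,2\lambda)\le2k\lambda s+2\Phi(B-\bar B). \tag{A.2}$$

Now put $c_j=2\lambda$ for $j\in S$ and $c_j=\min(g_j,2\lambda)$ otherwise. We claim that $c$ covers $\hat B-B$. If $A$ meets $S$, this follows from the first assertion. If $A$ misses $S$, then $B_A=(B-\bar B)_A$, and
$$\|\hat B-B\|_A\le\min\Big(\sum_{j\in A}g_j,\ 2\lambda\Big)\le\sum_{j\in A}c_j.$$
Summing the $c_j$ and using (A.2) completes the proof. $\square$

**Proof of Theorem 1.** Let $v$ have support $A_v\in\mathcal A$. On $\mathcal E$, the Cauchy–Schwarz inequality gives, for every $C$,
$$\|v'CG^{1/2}\|_2^2\le(v'\hat\Sigma v)\|C\|_{A_v}^2\le\tfrac94(v'\Sigma v)\|C\|_{A_v}^2. \tag{A.3}$$
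Take $C=\hat B-B$, and let $c$ be an optimal cover of it. By Lemma 2, $\|C\|_A^2\le2\lambda\sum_{j\in A}c_j$. For any $k$-frame $\mathcal V$ for $W$, it follows that
$$n\ell_W(C)\le\frac{9\lambda}2\sum_{v\in\mathcal V}v'\Sigma v\sum_{j\in A_v}c_j=\frac{9\lambda}2\sum_jc_j\sum_{v:\,v_j\ne0}v'\Sigma v.$$
Thus $n\ell_W(C)\le\frac92\lambda\,\tau_k(W;\Sigma)\,\Phi(C)$, and Lemma 2 gives (3.2). For (3.3), take $\bar B=B$ and use $\lambda^2\le8(kq+2L)$. $\square$

**Proof of Theorem 2.** On $\mathcal E$, every significant set meets $\mathcal S$. Step 1 therefore chooses at most $s$ sets, and $|\hat{\mathcal S}|\le ks$.

Suppose that $\hat{\mathcal S}$ does not contain $\mathcal S$, and put $V=\hat{\mathcal S}^c$. No subset of $V$ is significant. So $\|B\|_A\le2\lambda$ for every $A\in\mathcal A$ contained in $V$, while $\|B\|_A=0$ if $A$ misses $\mathcal S$. The Schur complement formula, followed by (A.3) for frames of $\Sigma_{VV}^{-1}$, gives
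$$\min_{C:\,C_V=0}n\ell_\Omega(B-C)=\operatorname{tr}(\Sigma_{VV}^{-1}B_VGB_V')\le9\lambda^2\tau_k^*\,|\mathcal S\cap V|.$$
This contradicts the assumption on $\gamma$, so $\hat{\mathcal S}\supseteq\mathcal S$. By Step 2, no proper subset of $\hat{\mathcal S}$ meets every significant set. Hence $\hat{\mathcal S}=\mathcal S$. $\square$

**Proof of Proposition 1.** (a) Use the rows of $\Gamma$ as the frame. Since $\Gamma\Sigma\Gamma'$ is an orthogonal projection, each row satisfies $v'\Sigma v\le1$.

(b) Average a representation $\Omega=\sum vv'$ over the group. The $p$ inner sums in (3.1) then coincide, and their total is at most $k\operatorname{tr}(\Omega\Sigma)=kp$.

(c) Rescale so that $\Sigma$ has unit diagonal. Put $a_j=(\Omega\mathbf 1)_j\ge0$ and $\omega_{jl}=-\Omega_{jl}\ge0$ for $j\ne l$. Then
$$\Omega=\sum_ja_je_je_j'+\sum_{j<l}\omega_{jl}(e_j-e_l)(e_j-e_l)'.$$
The identity $(\Omega\Sigma)_{jj}=1$ reads $a_j+\sum_{l\ne j}\omega_{jl}(1-\Sigma_{jl})=1$. The load at $j$ is $a_j+2\sum_{l\ne j}\omega_{jl}(1-\Sigma_{jl})$, which is therefore at most $2$.

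The hypothesis passes to marginals. With $T=V^c$, we have $\Sigma_{VV}^{-1}=\Omega_{VV}-\Omega_{VT}\Omega_{TT}^{-1}\Omega_{TV}$. The matrix $\Omega_{TT}^{-1}$ is entrywise non-negative, because $\Omega_{TT}$ is a positive definite M-matrix. So $\Sigma_{VV}^{-1}$ has non-positive off-diagonal entries, and its row sums are $a_V-\Omega_{VT}\Omega_{TT}^{-1}a_T\ge0$.

(d) A frame for $\Sigma_0^{-1}$ is a frame for $\Omega$, and $v'\Sigma v\le\kappa\,v'\Sigma_0v$.

(e) The case $H=1/2$ is white noise, so let $\delta=H-1/2>0$. On $[-\pi,\pi]$ the spectral density is proportional to
$$(1-\cos x)\sum_{m\in\mathbb Z}|x+2\pi m|^{-2H-1}$$
(Beran 1994). The sum lies between $1$ and $1+\pi^2/4$ times its term with $m=0$. Also $2|x|/\pi\le(2-2\cos x)^{1/2}\le|x|$. Hence $\Sigma_0\preceq\Sigma\preceq\kappa\Sigma_0$, where $\kappa=(1+\pi^2/4)(\pi/2)^3<14$ and $\Sigma_0$ has spectral density proportional to $(1-\cos x)^{-\delta}$.

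The binomial series gives $(1-\cos x)^\delta=1-\sum_{m\ge1}b_m\cos^mx$, with $b_m\ge0$ and $\sum b_m=1$. This equals $1-\varphi(x)$, where $\varphi$ is the characteristic function of the step of a symmetric random walk on $\mathbb Z$. As $(1-\varphi)^{-1}$ is integrable, the walk is transient, and $\Sigma_0$ is proportional to its Green function on $\{1,\dots,p\}$. Thus $\Sigma_0^{-1}$ is proportional to $I-P$, where $P$ is the substochastic transition matrix between successive visits to that set. Since $\Sigma_0$ has constant diagonal, it satisfies (c). Now apply (d) to each marginal.

(f) Let $Q$ be the $(p+r)\times r$ matrix obtained by placing $U$ above $I_r$, and let $\Pi$ project onto its columns. For each set $J$ of $r+1$ rows, define a vector $z_J$, supported on $J$, by
$$z_J'x=\det([x,Q]_J)/\det(Q'Q)^{1/2}.$$
The Cauchy–Binet formula gives $\sum_Jz_Jz_J'=I-\Pi$, whose leading $p\times p$ block is $(I+UU')^{-1}$.

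Let $u_J$ contain the first $p$ entries of $z_J$. Since $Q'z_J=0$, the remaining entries are $-U'u_J$. Put $v_J=\Gamma'u_J$, which has at most $k(r+1)$ non-zero entries. Because $\Gamma\Sigma\Gamma'=I+UU'$, we obtain
$$\sum_Jv_Jv_J'=\Omega,\qquad v_J'\Sigma v_J=\|z_J\|_2^2.$$
The numbers $\pi(T)=\det(Q_T)^2/\det(Q'Q)$ form a probability distribution on sets of $r$ rows. Under it, row $i$ is included with probability $\Pi_{ii}$, again by Cauchy–Binet. Since $\|z_J\|_2^2=\sum_{l\in J}\pi(J\setminus\{l\})$, for $i\le p$ we have
$$\sum_{J\ni i}\|z_J\|_2^2=p\,\Pi_{ii}+(1-\Pi_{ii})\le1+ph.$$
If the $j$th entry of $v_J$ is non-zero, then $J$ contains one of the at most $D$ indices $i$ with $\Gamma_{ij}\ne0$. This proves the first bound.

If $\Gamma$ is diagonal, marginalizing deletes rows of $U$. The condition $|V^c|h\le1/2$ gives $I+U_V'U_V\succeq\frac12(I+U'U)$, so $h$ at most doubles. $\square$

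For the lower bounds we rotate the sample. The data become a $p\times n$ matrix with independent columns of covariance $\Sigma$ and with mean $[\Theta,0]$, where $\Theta=BG^{1/2}$. Writing $E=\check\Theta-\Theta$, the loss becomes $n\ell_\Omega(\check B-B)=\operatorname{tr}(E'\Omega E)$. Estimators may be randomized.

**Proof of Theorem 3.** We first construct a block of $p_0$ responses with one non-zero row. The assumptions force $p_0\to\infty$ as $p\to\infty$, and all the limits below are uniform in the estimator. Put
$$M=\lceil p_0^{1/20}\rceil,\quad d=\lfloor\tau n\rfloor,\quad N=Md,\quad b=\lfloor p_0/(2N)\rfloor,\quad a^2=1/(4n).$$
Then $N\le2p_0^{3/10}$ and $N^2/b\to0$.

Take $M$ responses, called hubs, with independent standard normal errors. Give each hub $d$ groups of $b$ further responses, and write $g(i)$ for the hub of group $i$. In each group choose a response $J_i$ uniformly and independently. Its error is $a$ times the error of its hub plus an independent standard normal. All other errors are independent standard normals. Only hubs will have non-zero means.

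Since $(x-ay)^2\le2x^2+2a^2y^2$, the precision matrix is dominated by a diagonal matrix. The resulting loads are at most $\max\{1+2da^2,\,2(1+a^2)\}\le\tau$.

*The chosen responses cannot be found.* Let $Q$ be the law under which all non-hub responses are independent standard normal noise. The hub error rows $\eta_g\in\mathbb R^n$ satisfy $\max_g\|\eta_g\|^2\le5n$, except with probability $Me^{-n}\to0$ (Laurent and Massart 2000). Condition on $\Theta$ and on such rows.

Relative to $Q$, group $i$ has likelihood ratio $\bar L_i=b^{-1}\sum_jL_{ij}$. Under $Q$ the $L_{ij}$ are independent, with mean one and second moment $\exp(a^2\|\eta_{g(i)}\|^2)\le4$. The $\chi^2$ divergence from $Q$ is thus at most $(1+4/b)^N-1\to0$.

Let $\mathcal G$ contain the $N$ grouped responses whose rows in $\check\Theta$ have the largest norms. Given $J_i=j$, the likelihood ratio is $L^{ij}=L_{ij}\prod_{l\ne i}\bar L_l$, whose second moment is eventually at most $5$. By the Cauchy–Schwarz inequality,
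$$P(J_i\in\mathcal G\text{ for some }i)\le\frac1b\sum_{i,j}\mathbb E_Q\big[L^{ij}\mathbf 1\{j\in\mathcal G\}\big]\le\frac{\sqrt{5Nb}\,\sqrt N}{b}\to0.$$
When no $J_i$ lies in $\mathcal G$, we have $\sum_{j\in\mathcal G}\|E_j\|^2\ge\sum_i\|E_{J_i}\|^2$. The loss of the block is then at least
$$\sum_i\big(\|E_{J_i}-aE_{g(i)}\|^2+\|E_{J_i}\|^2\big)\ge\frac{a^2d}2\sum_g\|E_g\|^2\ge\frac\tau{16}\sum_g\|E_g\|^2. \tag{A.4}$$

*The hub means cannot be estimated well.* By the divergence bound, it suffices to work under $Q$, where only the hub rows are informative.

If $q\ge\log p_0$, give the first hub a $N(0,I_q)$ mean. Its posterior covariance is $I_q/2$. Anderson's inequality then gives $\|E_1\|^2\ge q/4$ with probability tending to one.

If $q<\log p_0$, give a uniformly chosen hub the mean $te_1'$, with $t^2=\frac12\log M$. By the same Cauchy–Schwarz argument, any rule identifies this hub with probability at most $(e^{t^2}/M)^{1/2}\to0$. Apply this to the rule that picks the largest estimated first coordinate. When that rule fails, $\sum_g\|E_g\|^2\ge t^2/2$.

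In both cases, (A.4) shows that the loss of the block is at least $\tau(q+\log p_0)/2560$ with probability tending to one. Now take $s$ independent blocks, and let any remaining responses be independent noise. The loss is additive, and for each block the other blocks act only as randomization. By Markov's inequality, at least half of the blocks obey the bound with probability tending to one. Some parameter value in the support of the prior therefore satisfies the theorem. $\square$

Theorem 4 needs two further lemmas. In both, $q=1$, and "loss" means the unnormalized quadratic loss $E'\Omega E$.

**Lemma 3.** *Let $m=n+1$ and $c_0=10^{-4}$. For every $M$ there are $\delta\in(0,1]$ and $\theta_1\in\mathbb R^m$ with the following property. Consider $M$ independent blocks, each with a precision matrix $\Psi_u=(I-uu'+\delta I)^{-1}$ for its own unknown unit vector $u\in\mathbb R^m$. Suppose that at most one block has mean $\theta_1$, and that the others have mean zero. Then no estimator has loss at most $c_0M/10$ with probability at least $0.6$ at all parameter values.*

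**Proof.** First consider one block, with $u$ uniform on the sphere. Its data can be generated by adding independent noise to data with covariance $I-uu'$. We may therefore regard the estimator as a randomized function of the latter data.

After averaging over $u$, the $m\times n$ error matrix is rotation invariant, and its Gram matrix is a nonsingular Wishart matrix. It thus has a Lebesgue density. Put $\theta_0=0$ and $\theta_1=\eta e_1$, and let $P_0,P_1$ be the corresponding laws. Translation is continuous in $L^1$, so we can choose $\eta>0$ for which their total variation distance is at most $0.02$.

Let $Z$ be the first data column, and let $\Pi$ project onto the plane orthogonal to the other $n-1$ columns. Let $u_i$ be a unit vector in that plane orthogonal to $Z-\theta_i$. Almost surely $u_0$ and $u_1$ span the plane, and $u=\pm u_i$ under $P_i$. With $K_0=c_0$ and $K_1=c_0M/10$, define the observable events
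$$F_i=\{(\check\theta-\theta_i)'\Psi_{u_i}(\check\theta-\theta_i)\le K_i\},\qquad i=0,1.$$
On $F_0\cap F_1$ we have $\|\check\theta\|^2\le2c_0$, and
$$|u_i'(\check\theta-Z)|=|u_i'(\check\theta-\theta_i)|\le\sqrt{\delta K_i},\qquad i=0,1.$$
Consequently $\|\Pi Z\|\le\sqrt{2c_0}+R\sqrt\delta$, where the finite random variable $R$ depends on neither $\delta$ nor the estimator. Under $P_0$ we have $\|\Pi Z\|^2\sim\chi_1^2$. For small enough $\delta$, this gives $P_0(F_0\cap F_1)\le0.02$, and so
$$P_0(F_0)+P_1(F_1)\le1.04. \tag{A.5}$$

Now give the $M$ blocks independent uniform vectors $u$, and suppose that an estimator violates the lemma. When its total loss is at most $c_0M/10$, at least nine tenths of the blocks have loss at most $c_0$. Under zero means, some block therefore has $P_0(F_0)\ge0.54$. Placing $\theta_1$ in that block gives $P_1(F_1)\ge0.6$. The other blocks act as randomization, so this contradicts (A.5). $\square$

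The next lemma imposes linear constraints through large weights, as in the theory of spectral graph parameters (Colin de Verdière 1998).

**Lemma 4.** *Let $\Lambda\succeq0$ be supported on a graph, and let the columns of $P$ form a basis of its kernel. Let $\tilde\Psi_u$ be symmetric, supported on the same graph, and continuous in $u$ on a compact set, with $\Psi_u=P'\tilde\Psi_uP\succ0$. Fix $n$ and the number $M$ of independent blocks. For large $t$, all the matrices $\Omega_u=t\Lambda+\tilde\Psi_u$ are positive definite, and the following holds. An estimator for blocks with means $P\theta$ and precisions $\Omega_u$, having loss at most $x$ with probability $\beta$, yields an estimator for means $\theta$ and precisions $\Psi_u$ having loss at most $2x$ with probability at least $\beta-0.02$.*

**Proof.** Choose $P_1$ so that $[P,P_1]$ is invertible and $P_1'\Lambda P_1=I$. In the coordinates $(z,y)$ defined by $Pz+t^{-1/2}P_1y$, the precision matrix $\Omega_u$ converges to $\operatorname{diag}(\Psi_u,I)$, uniformly in $u$. For large $t$ it is therefore at least $\frac12\operatorname{diag}(\Psi_u,I)$.

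Given data from the smaller model, append independent standard normal coordinates $y$. For large $t$, the result is within $0.02$ in total variation of data from the larger model, uniformly in the parameters. Apply the given estimator and report its $z$-coordinates. The matrix inequality shows that the loss at most doubles. $\square$

**Proof of Theorem 4.** (i) The vertices of a graph of treewidth $w$ and maximum degree $d$ can be partitioned into parts of size at most $b=24wd$, in such a way that the quotient graph is a forest (Ding and Oporowski 1995; Wood 2009). Root the forest, and compute a Cholesky factorization $\Omega=\Gamma'\Gamma$, eliminating each part before its parent. The rows of $\Gamma$ that belong to a part are supported on that part and its parent. They thus have at most $2b$ non-zero entries. A part has at most $bd$ children, so each column has at most $b+b^2d$ non-zero entries. Now apply Proposition 1(a).

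(ii) We first represent a dense block on a planar graph, using a linear version of the crossover device for planar circuits (McColl 1981). Draw $m=n+1$ lines in general position. The crossings cut each line into $m$ pieces. Place a vertex on every piece and at every crossing. Join each crossing to its four adjacent pieces, and join those pieces in cyclic order. The resulting graph $\mathcal H_0$ is planar and has at most $2m^2$ vertices.

Define $\Lambda\succeq0$ by
$$x'\Lambda x=\sum(x_o-x_a-x_{a'})^2,$$
where the sum is over crossings $o$ and cyclically consecutive pieces $a,a'$ at $o$. This matrix is supported on $\mathcal H_0$. Its kernel consists of the vectors that take a common value $z_i$ on all pieces of line $i$, and the value $z_i+z_j$ where lines $i$ and $j$ cross. Write these vectors as $Pz$, with $z\in\mathbb R^m$.

Any two lines have pieces joined by an edge. Hence every symmetric $m\times m$ matrix $\Psi$ equals $P'\tilde\Psi P$ for some $\tilde\Psi$ that is supported on $\mathcal H_0$ and linear in $\Psi$. Lemma 4 therefore transfers the family of Lemma 3 to $\mathcal H_0$.

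There is an absolute constant $K'$ such that every graph of treewidth at least $K'v^{10}$ contains every planar graph on $v$ vertices as a minor (Robertson et al. 1994; Chuzhoy and Tan 2021). So, if $K$ is large enough, $\mathcal H$ contains disjoint connected sets, one for each vertex of $\mathcal H_0$, with an edge between two sets whenever their vertices are adjacent.

Apply Lemma 4 again. This time $\Lambda$ is the sum of the Laplacians of spanning trees of these sets, plus the identity on unused vertices. The map $P$ copies each coordinate across its set. To form $\tilde\Psi$, place each diagonal entry on one vertex of the corresponding set, and each off-diagonal entry on one connecting edge.

The final precision matrices are supported on the $M$ copies of $\mathcal H$, and each mean is supported on at most one copy. Suppose that an estimator had loss at most $c_0M/40$ with probability at least $2/3$ throughout this family. The two transfers would give loss at most $c_0M/10$ with probability at least $2/3-0.04>0.6$, contrary to Lemma 3. $\square$
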